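# Optimal Covariance Steering on Networks Is Local in Two Dimensions but Need Not Be in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal covariance steering law of a large network of discrete-time linear stochastic systems can be implemented by short-range feedback. The horizon is fixed, the data decay exponentially with distance, and the standard solvability assumptions hold with margins independent of the network size. The answer depends on the dimension of the network. If balls of radius $r$ contain $O(r^2)$ agents, the optimal gains decay exponentially and are exponentially insensitive to distant data. In $\mathbb Z^3$, we construct decoupled integrators with a nearest-neighbor target covariance whose optimal control links arbitrarily distant agents with a gain bounded away from zero. The growth exponent two is sharp. For feedback of radius $r$, the loss per state (cost error plus covariance error) is exponentially small in $\mathbb Z^2$. In $\mathbb Z^3$ it is $O(r^{-2})$, and no larger exponent holds for all horizons and margins.

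**Index Terms:** Covariance steering, networked systems, spatial decay, Riccati difference equation.

## I. Introduction

Covariance control treats the uncertainty of the state as a design specification. It began with stationary covariance assignment [1] and was later extended to finite horizons in continuous time [2] and discrete time [3]. Liu, Rapakoulias, and Tsiotras [4] proved that the discrete-time problem has a unique optimal control under invertibility and reachability assumptions. This control is a linear-quadratic regulator (LQR) whose terminal weight, possibly indefinite, is determined implicitly by the target covariance. They also report that Newton's method for the resulting equation scales poorly with the state dimension.

Large state dimensions arise naturally in networks, for which distributed covariance steering algorithms have been developed [5], [6]. In particular, Khalil, Lee, and Bakolas [6] let each controller use only states within a prescribed radius, and they assume that the restricted problem is feasible. This leaves open how large the radius must be and what the restriction costs.

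For the LQR these questions have good answers. Optimal gains decay in space for spatially invariant systems [7]. Shin et al. [8] proved exponential decay on general graphs and deduced that truncation is exponentially close to optimal under subexponential growth; see also [9], [10]. These results cover lattices of every dimension. They do not apply to covariance steering, because the terminal weight is unknown and its locality is precisely what must be proved. The sensitivity theory of graph-structured programs [11] does not apply either, since the covariance constraint involves every pair of agents.

Our contributions are as follows. All concern a fixed horizon, local data, and uniform versions of the assumptions of [4]. First, we prove exponential locality on every network of at most quadratic growth, with no weak-coupling or spatial-invariance hypothesis (Theorem 1). Then, we show that locality can fail in $\mathbb Z^3$, and on graphs of growth $r^{2+\delta}$ for every $\delta>0$ (Theorem 2). The resulting performance bound applies to nonlinear and randomized controllers. Lastly, we show that the exponents in these examples are optimal (Theorem 3). To our knowledge, these are the first size-independent locality results, positive or negative, for optimal covariance steering. The dependence on dimension is opposite to that in network coherence [12], where low dimensions are the difficult ones.

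The mechanism is electrical. We show that the squared entries of the terminal weight, read as conductances, are dominated by the conductances of the physical network. The effective conductance between distant points tends to zero in the plane but not in space.

The proofs borrow several ideas. The trace inequality for the Jacobian comes from [4]. We combine it with weighted conjugation [13], [14], logarithmic test functions as in two-dimensional statistical mechanics [15], and a small gain of exponent in the spirit of [16]. The counterexample uses a variant of diamond and Laakso graphs [17]. It was suggested by Magajna's observation [18] that maps $X\mapsto\sum_k H_kXP_k$ with positive coefficients need not have nonnegative spectrum in infinite dimensions.

Section II formulates the problem. Sections III and IV treat two and three dimensions, and Section V gives the matching upper bounds. Auxiliary results are proved in the Appendices.

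## II. Problem Formulation

Consider the system and cost
$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad J(u)=\mathbb E\sum_{k=0}^{N-1}\big(x_k^\top Q_kx_k+u_k^\top R_ku_k\big),\tag{1}$$
where $x_k\in\mathbb R^n$, $Q_k\succeq0$, and $R_k\succ0$. The vectors $x_0,w_0,\dots,w_{N-1}$ are independent and centered, with $\mathbb E[x_0x_0^\top]=\bar\Sigma_0$ and $\mathbb E[w_kw_k^\top]=I$. Nonzero means are steered separately [4], so we omit them.

A *control* is square-integrable, and $u_k$ is a function of $x_0,\dots,x_k$ and of a random seed independent of $x_0$ and the noise. It is *admissible* if $\mathbb E[x_N]=0$ and $\mathbb E[x_Nx_N^\top]=\bar\Sigma_N$.

**Optimal Covariance Steering Problem:** Minimize $J$ over the admissible controls.

The *network* is a finite metric space $(\mathcal V,\rho)$ of agents, with distinct agents at distance at least one. Subsets of $\mathbb Z^d$ carry the maximum distance. Every scalar coordinate of $x$, $u$, and $w$ is owned by an agent, and every agent owns a state coordinate. We write $\rho_{ij}$ for the distance between the owners of coordinates $i$ and $j$. Fix $\kappa\ge1$.

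**Assumption 1.** The network has *growth $d$*: each ball of radius $r\ge1$ contains at most $\kappa r^d$ agents. Each agent owns at most $\kappa$ coordinates. Each matrix $X$ among $A_k,B_k,D_k,Q_k,R_k,\bar\Sigma_0,\bar\Sigma_N$ satisfies $|X_{ij}|\le\kappa e^{-\rho_{ij}/\kappa}$.

Let $\Phi(N,k)=A_{N-1}\cdots A_k$, and let $G(N,k)=\sum_{j=k}^{N-1}\Phi(N,j+1)B_jB_j^\top\Phi(N,j+1)^\top$ be the reachability Gramian.

**Assumption 2.** We have $\|A_k^{-1}\|\le\kappa$. The matrices $R_k$, $\bar\Sigma_0$, $\bar\Sigma_N-D_{N-1}D_{N-1}^\top$, and $G(N,0)$ are all $\succeq\kappa^{-1}I$. For $1\le k\le N-1$,
$$\Phi(N,k)D_{k-1}D_{k-1}^\top\Phi(N,k)^\top\preceq\kappa\,G(N,k).$$

Assumption 2 holds for some $\kappa$ exactly when the hypotheses of [4, Theorem 1] hold. We call a problem satisfying both assumptions *regular*. Its unique optimal control is denoted by $u_k=K_kx_k$ and its optimal cost by $J^*$.

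A control is *$r$-local* if each input coordinate $i$ uses only the seed and the histories of the state coordinates $j$ with $\rho_{ij}\le r$. The seed may be shared by all agents. We measure performance by
$$\operatorname{loss}(u)=\frac1n\Big(|J(u)-J^*|+\big\|\mathbb E[x_Nx_N^\top]-\bar\Sigma_N\big\|_*\Big).$$
For an admissible control, this is the excess cost per state.

The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ denote the spectral, Frobenius, and nuclear norms, and $\langle X,Y\rangle=\operatorname{trace}(X^\top Y)$. Positive constants $C,c$ may change from line to line. They depend only on $(N,\kappa,d)$, except in Section IV and Appendix C, where they depend only on $\delta$. They never depend on $n$ or $r$.

## III. Locality of the Optimal Control in Two Dimensions

The main positive result is the following.

**Theorem 1.** *Consider a regular problem on a network of growth $2$, for example a subset of $\mathbb Z$ or $\mathbb Z^2$.*

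*i) The optimal gains satisfy $|(K_k)_{ij}|\le Ce^{-c\rho_{ij}}$.*

*ii) Let $K_k'$ be the gains of a second regular problem with the same network, coordinates, and horizon. Let $\Delta_{ab}$ be the largest absolute change in a data entry whose two indices are owned by agents $a$ and $b$. Then*
$$|(K_k'-K_k)_{ij}|\le C\sum_{a,b\in\mathcal V}e^{-c(\rho_{ia}+\rho_{jb})}\Delta_{ab}.\tag{2}$$

*iii) Deleting the entries of $K_k$ with $\rho_{ij}>r$ gives a loss of at most $Ce^{-cr}$. For $r\ge C$, the same bound is attained by an admissible $r$-local control that uses a shared seed.*

We first reduce the problem to one matrix equation, and then derive a commutator identity for its solution. These two steps are valid for every $d$. Quadratic growth enters in Section III-C.

### A. The Terminal Multiplier

Call a matrix *local* if $|X_{ij}|\le Ce^{-c\rho_{ij}}$. The following fact is classical [13], [14].

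**Lemma 1.** *On an index set of polynomial growth, local matrices have norm at most $C$, and their sums and products are local. If $X$ is local and $\|X^{-1}\|\le C$, then $X^{-1}$ is local.*

*Proof.* The first claims follow by summing rows and columns and using the triangle inequality. Fix $j$ and let $\Omega=\operatorname{diag}(e^{\gamma\rho_{ij}})_i$. For small $\gamma$, the same summation gives $\|\Omega X\Omega^{-1}-X\|\le C\gamma$. Hence $\|\Omega X^{-1}\Omega^{-1}\|\le C$ for a small fixed $\gamma$, and the $(i,j)$ entry gives the last claim. ∎

We remove the state cost by a preliminary LQR feedback. Starting from $S_N=0$, put
$$\hat R_k=R_k+B_k^\top S_{k+1}B_k,\qquad K_k^0=-\hat R_k^{-1}B_k^\top S_{k+1}A_k,\qquad S_k=Q_k+A_k^\top S_{k+1}(A_k+B_kK_k^0).$$
With $u_k=K^0_kx_k+v_k$, the cost is a constant plus $\mathbb E\sum_kv_k^\top\hat R_kv_k$.

Let $\Psi_k$ be the transition matrix from time $k$ to $N$ of $A_j+B_jK_j^0=(I+B_jR_j^{-1}B_j^\top S_{j+1})^{-1}A_j$. Both $\Psi_k$ and its inverse have norm at most $C$. With $\hat B_k=\Psi_{k+1}B_k$, the variable $z_k=\Psi_kx_k$ obeys
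$$z_{k+1}=z_k+\hat B_kv_k+\Psi_{k+1}D_kw_k.$$
Define the *reduced data* by $\Sigma=\bar\Sigma_N-D_{N-1}D_{N-1}^\top$ and
$$G_k=\sum_{j=k}^{N-1}\hat B_j\hat R_j^{-1}\hat B_j^\top,\qquad W_0=\Psi_0\bar\Sigma_0\Psi_0^\top,\qquad W_k=\Psi_kD_{k-1}D_{k-1}^\top\Psi_k^\top\quad(1\le k<N).$$
They are local by Lemma 1, and they satisfy
$$G_0\succeq\dots\succeq G_N=0,\qquad G_0,\,W_0,\,\Sigma\succeq cI,\qquad 0\preceq W_k\preceq CG_k.\tag{3}$$

To check the bounds involving $G_k$, consider the system without noise. By Assumption 2, an input $u$ of norm at most $C\|\xi\|$ steers $x_0=0$ to $x_N=\xi$, and another steers $x_k=D_{k-1}\xi$ to $x_N=0$. The corresponding inputs $v$ also have norm at most $C\|\xi\|$. This gives $G_0\succeq cI$ and $W_k\preceq CG_k$.

For a symmetric $\Lambda$ with $G_0^{-1}+\Lambda\succ0$, let
$$T_k=(I+G_k\Lambda)^{-1},\qquad H_k=T_kG_k,\qquad P_k=T_kW_kT_k^\top.$$

**Lemma 2.** *For local reduced data satisfying (3), there is exactly one such $\Lambda$ with*
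$$\sum_{k=0}^{N-1}P_k=\Sigma.\tag{4}$$
*It satisfies $\|\Lambda\|,\|T_k\|\le C$, $H_k\succeq0$, and $H_0,P_0\succeq cI$. For a regular problem, the optimal gains are*
$$K_k=K_k^0-\hat R_k^{-1}\hat B_k^\top\Lambda T_k\Psi_k.\tag{5}$$
*Moreover, there are matrices $cI\preceq\Xi_k\preceq CI$ such that every control satisfies*
$$J(u)-J^*+\big\langle\Lambda,\mathbb E[x_Nx_N^\top]-\bar\Sigma_N\big\rangle=\sum_k\mathbb E\big[(u_k-K_kx_k)^\top\Xi_k(u_k-K_kx_k)\big].\tag{6}$$

Apart from the uniform bounds, this restates the existence and uniqueness theorem of [4] in terms of the terminal weight. A proof is given in Appendix A.

### B. A Commutator Identity

Consider two sets of reduced data, and mark all quantities of the second with a prime. For a fixed $n\times n$ matrix $\chi$, write $\partial X=\chi X'-X\chi$. If $\chi=I$, this is a difference. If the two data sets coincide, it is a commutator.

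**Lemma 3.** *The map $\mathcal L(X)=\sum_k(H_kXP_k'+P_kXH_k')$ satisfies $\langle X,\mathcal L(X)\rangle\ge c\|X\|_F^2$ for all $X\in\mathbb R^{n\times n}$, and*
$$\mathcal L(\partial\Lambda)=-\partial\Sigma+\sum_k\Big(T_k(\partial W_k)T_k'^\top-T_k(\partial G_k)\Lambda'P_k'-P_k\Lambda(\partial G_k)T_k'^\top\Big).\tag{7}$$

*Proof.* Each term of $\langle X,\mathcal L(X)\rangle$ is nonnegative, and the terms with $k=0$ give the lower bound. Next, $\partial(XY)=(\partial X)Y'+X\partial Y$. Dropping the index $k$, we obtain
$$\partial T=-T\big((\partial G)\Lambda'+G\,\partial\Lambda\big)T',\qquad \partial(T^\top)=-T^\top\big((\partial\Lambda)G'+\Lambda\,\partial G\big)T'^\top.$$
Applying $\partial$ to (4) gives (7). ∎

### C. Exponential Decay

Choose a constant $\mu>0$ such that the entries of the reduced data are at most $Ce^{-\mu\rho_{ij}}$ in absolute value. For $\chi\in\mathbb R^n$, define the energy
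$$\mathcal E(\chi)=\sum_{i,j}e^{-\mu\rho_{ij}}(\chi_i-\chi_j)^2.$$
The next lemma is the only place where the value $d=2$ is used. It is proved in Appendix B.

**Lemma 4.** *Let the network have growth $2$. Let $M$ be symmetric with nonnegative entries, and suppose that $\sum_{i,j}M_{ij}^2(\chi_i-\chi_j)^2\le C\mathcal E(\chi)$ for all $\chi$.*

*a) For any coordinate $o$, let $\tau_i=\log(1+\rho_{io})$. For $0\le\alpha\le1$, the matrix with entries $M_{ij}\min\{1,\alpha|\tau_i-\tau_j|\}$ has norm at most $C\sqrt\alpha$.*

*b) For $s\ge1$, the matrix with entries $M_{ij}\mathbf 1\{s\le\rho_{ij}<2s\}$ has norm at most $C(1+\log s)^2$.*

*Proof of Theorem 1 i).* By (5) and Lemma 1, it suffices to show that $\Lambda$ is local. For $0\le\alpha\le1$ and $0\le\gamma\le\mu/4$, put
$$\psi(t)=(1+t)^\alpha e^{\gamma t},\qquad\Omega_o=\operatorname{diag}\big(\psi(\rho_{io})\big)_i,\qquad [X]=\max_{o,\pm}\big\|\Omega_o^{\pm1}X\Omega_o^{\mp1}-X\big\|.$$
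Let $X^\psi$ have entries $\psi(\rho_{ij})X_{ij}$. Column $j$ of $(YX)^\psi$ is $\Omega_jY\Omega_j^{-1}$ applied to column $j$ of $X^\psi$. The same argument applies to rows, so
$$\|(YX)^\psi-YX^\psi\|_F\le[Y]\,\|X^\psi\|_F,\qquad\|(XY)^\psi-X^\psi Y\|_F\le[Y]\,\|X^\psi\|_F.\tag{8}$$
Summing rows and columns gives $[G_k],[W_k]\le C(\alpha+\gamma)$.

*Step 1: a weighted energy bound.* Let $\eta$ be a small constant, and suppose that $[\Lambda],[G_k],[W_k]\le\eta$. Conjugation preserves products and inverses, so $[T_k],[H_k],[P_k]\le C\eta$. Take the two data sets in Lemma 3 to be equal. By (8),
$$\|\mathcal L(X)^\psi-\mathcal L(X^\psi)\|_F\le C\eta\|X^\psi\|_F.$$
Fix $\eta$ small enough that this and Lemma 3 imply $\|X^\psi\|_F\le C\|\mathcal L(X)^\psi\|_F$.

Apply this to $X=\partial\Lambda$, with $\partial$ the commutator with $\operatorname{diag}(\chi)$. Each reduced data matrix $Z$ satisfies $\|(\partial Z)^\psi\|_F^2\le C\mathcal E(\chi)$. Hence (7) and (8) give
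$$\sum_{i,j}\psi(\rho_{ij})^2\Lambda_{ij}^2(\chi_i-\chi_j)^2\le C\mathcal E(\chi),\tag{9}$$
where $C$ does not depend on $\alpha$ or $\gamma$.

*Step 2: improving the hypothesis.* By (9), Lemma 4 applies to $M_{ij}=\psi(\rho_{ij})|\Lambda_{ij}|$. Fix $o$, and write $t=\rho_{ij}$ and $p=\alpha|\tau_i-\tau_j|$. The triangle inequality gives $e^p\le(1+t)^\alpha$. Therefore
$$\frac{1}{\psi(t)}\left|\frac{\psi(\rho_{io})}{\psi(\rho_{jo})}-1\right|\le\frac{e^p}{(1+t)^\alpha}\min\{1,p+\gamma t\}\le\min\{1,p\}+\frac{3\min\{1,\gamma t\}}{(1+t)^\alpha}.$$
The last inequality follows by treating $p\ge1$ and $p<1$ separately.

Apply Lemma 4 a) to the first term and Lemma 4 b) to the second. For $\alpha>0$, this yields
$$[\Lambda]\le C\sqrt\alpha+C\sum_{s=1,2,4,\dots}\frac{\min\{1,2\gamma s\}}{s^\alpha}(1+\log s)^2\le C\sqrt\alpha+C_\alpha\gamma^{\alpha/2},\tag{10}$$
where $C_\alpha$ depends only on $\alpha$, $N$, and $\kappa$.

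*Step 3: continuation.* Choose $\alpha_0>0$, and then $\gamma_0>0$, so small that the following holds along the two segments $(0,0)\to(\alpha_0,0)\to(\alpha_0,\gamma_0)$: the bound (10) is at most $\eta/2$, and $[G_k],[W_k]\le\eta$.

On this path, $[\Lambda]$ is continuous and starts at zero. By Steps 1 and 2, it never takes a value in $(\eta/2,\eta]$. Hence $[\Lambda]\le\eta/2$ at the endpoint. Taking $o=j$ gives $\psi(\rho_{ij})|\Lambda_{ij}|\le\|\Lambda\|+\eta$, so $\Lambda$ is local. ∎

### D. Sensitivity and Local Controllers

*Proof of Theorem 1 ii).* Bounds of the form (2) are preserved by addition, transposition, and multiplication by local matrices. They therefore hold for the differences of the reduced data. By part i), they also hold for the right side of (7) with $\chi=I$.

Regard $\mathcal L$ as a matrix indexed by pairs $(i,j)$, with distance $\rho_{ii'}+\rho_{jj'}$. This index set has polynomial growth. The matrix is local by part i), and its inverse has norm at most $C$ by Lemma 3. Lemma 1 shows that $\mathcal L^{-1}$ is local. Thus $\Lambda'-\Lambda$ satisfies a bound of the form (2), and (5) transfers it to the gains. ∎

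*Proof of Theorem 1 iii).* Truncation changes each gain by at most $Ce^{-cr}$ in norm. The state and input covariances are polynomials in the gains and data, so they change by at most $Ce^{-cr}$ in norm. This proves the first claim.

For the second, take $0<\epsilon\le1/(2\kappa)$, and let $K_k'$ be optimal for the target $\bar\Sigma_N-\epsilon I$. This problem is regular with constant $2\kappa$, and (2) gives $\|K_k'-K_k\|\le C\epsilon$. Let $\tilde K_k$ be the truncation of $K_k'$. Its terminal covariance is within $C_1e^{-c_1r}$ of $\bar\Sigma_N-\epsilon I$, where $C_1,c_1$ do not depend on $\epsilon$.

For $r\ge C$, we may choose $\epsilon=C_1e^{-c_1r}$. The terminal covariance is then $\bar\Sigma_N-E$ with $0\preceq E\preceq2\epsilon I$. Let the seed $\xi$ be centered with covariance $E$. Let $(x^\xi_k,u^\xi_k)$ be the noise-free minimum-energy trajectory from $0$ to $\xi$. The control
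$$u_k=\tilde K_k(x_k-x_k^\xi)+u_k^\xi$$
is $r$-local and admissible. It satisfies $\mathbb E\|u_k-K_kx_k\|^2\le Cn\epsilon$, and (6) completes the proof. ∎

**Remark 1.** The multiplier can also be computed locally. Deleting the entries of the reduced data that join a ball to its complement preserves (3) and decouples (4). By the proof of part ii), the rows of $\Lambda$ at the center change by at most $Ce^{-cr}$, where $r$ is the radius. Each row can therefore be found to accuracy $\epsilon$ from an equation of the form (4) with $O(\log^2(1/\epsilon))$ states.

## IV. Long-Range Feedback in Three Dimensions

The conclusions of Theorem 1 can fail as soon as the growth exceeds two.

**Theorem 2.** *For every $\delta\in(0,1)$, there are $N,\kappa,C,c$ with the following property. For every $r\ge1$, there is a regular problem with Gaussian noise on a box in $\mathbb Z^3$, with $n\le Cr^{2+\delta}$, in which:*

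- *$A_k=R_k=I$ and $Q_k=0$;*
- *$B_k$, $D_k$, and $\bar\Sigma_0$ are invertible and do not couple different agents;*
- *$(\bar\Sigma_N)_{ij}=0$ whenever $\rho_{ij}>1$.*

*For this problem, the following hold.*

*i) $|(K_{N-1})_{ij}|\ge c$ for some $i,j$ with $\rho_{ij}>r$.*

*ii) Every $r$-local control has loss at least $cr^{-2-\delta}$. This remains true when any number of copies of the box are placed side by side.*

*iii) Replacing only the target by some $\bar\Sigma_N'$ with $\|\bar\Sigma_N'-\bar\Sigma_N\|\le C/r$ gives a problem of the same kind with $\|K_{N-1}'-K_{N-1}\|\ge c$.*

*Such problems also exist on graphs of growth $2+\delta$.*

**Remark 2.** The multiplier in the construction is positive semidefinite. By (6), the same control is uniquely optimal under the relaxed constraint $\mathbb E[x_Nx_N^\top]\preceq\bar\Sigma_N$ used in [6].

**Remark 3.** Process noise is essential. If $D_k=0$, then (4) reads $H_0VH_0=\Sigma$ with $V=G_0^{-1}W_0G_0^{-1}$, so $H_0=V^{-1/2}(V^{1/2}\Sigma V^{1/2})^{1/2}V^{-1/2}$. Cauchy's integral formula and Lemma 1 show that this is local for every $d$.

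The proof works backward from the solution. We choose a multiplier with long-range entries, and then choose the data so that all long-range entries cancel in (4). Two lemmas are needed.

### A. Wires of Bounded Resistance

Fix integers $g\ge3$ and $q\ge1$, and put $b=g^2-3$. A *wire* $\Gamma(h,s,t)$ is a graph with a left and a right terminal. Here $h\ge0$ is its *level*, and $s,t\ge0$ are integer counters.

A wire of level zero is a single edge. For $h\ge1$, the wire consists of $g^2$ identical chains in parallel. Each chain is the series connection of the following $b+2$ *children*:
$$\Gamma(s^*,0,0),\quad\Gamma(h-1,s+1,0),\quad\underbrace{\Gamma(h-1,0,0),\ \dots}_{b-2\text{ copies}},\quad\Gamma(h-1,0,t+1),\quad\Gamma(t^*,0,0),$$
where $s^*=\min\{qs,h-1\}$ and $t^*=\min\{qt,h-1\}$. The two outer children prevent too many levels from meeting at one vertex.

All left-to-right paths have a common length $\ell$, with $b^h\le\ell\le(b+2)^h$. Each vertex therefore has a *position* in $\{0,\dots,\ell\}$. The *subwires* of a wire are the wire itself and its descendants.

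**Lemma 5.** *The integers $g,q$ can be chosen, depending only on $\delta$, so that for every $r\ge1$ some wire of length $\ell>r$ has these properties.*

*a) Each vertex is a terminal of at most $C$ subwires.*

*b) Each graph ball of radius $R\ge1$ contains at most $CR^{2+\delta}$ vertices.*

*c) There is an at most $C$-to-one map from the vertices into a box in $\mathbb Z^3$ with at most $Cr^{2+\delta}$ sites. It sends adjacent vertices to distance at most one, and the two terminals to distance greater than $r$.*

The proof is given in Appendix C.

### B. Cancelling Cross-Covariances

Let a finite set of coordinates be partitioned into blocks, indexed by $y$. Let $Y$ be symmetric with zero diagonal blocks. For block diagonal $\Theta$ and $V$, put
$$F(\Theta,V)=(\Theta+Y)^{-1}V(\Theta+Y)^{-1}.$$

**Lemma 6.** *Let $Z$ be symmetric, with $\langle Z_{yy'},Y_{yy'}\rangle>0$ for all $y\ne y'$, and let $t_0>\|Y\|$. For every sufficiently large $m$, there are block diagonal matrices $t_0I\prec\Theta_1\prec\dots\prec\Theta_m$ and $V_1,\dots,V_m\succ0$ such that $Z+\sum_{i}F(\Theta_i,V_i)$ is block diagonal.*

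The proof is given in Appendix D.

### C. Construction of the Problem

Take the wire of Lemma 5, call it the *root*, and regard its vertices as agents for now. "Block diagonal" refers to the partition of coordinates by owner.

*The multiplier.* The *frame* of a subwire of positive level is obtained by replacing each child with one edge. It consists of $g^2$ parallel paths of $g^2-1$ edges between its terminals $y_-$ and $y_+$. By the Cauchy–Schwarz inequality, every function $\chi$ on its vertices satisfies
$$(\chi_{y_-}-\chi_{y_+})^2\le(1-g^{-2})\sum_{\text{edges }yy'}(\chi_y-\chi_{y'})^2.$$
Fix $\beta\in(1-g^{-2},1)$. Put $\sigma_{yy'}=-\beta$ on the edges of the frame and $\sigma_{y_-y_+}=1$. Give every other pair of frame vertices the same small positive weight, chosen so that
$$-\sum_{\{y,y'\}}\sigma_{yy'}(\chi_y-\chi_{y'})^2>0\quad\text{for every nonconstant }\chi.\tag{11}$$

For each frame and each ordered pair $(y,y')$ of distinct vertices in it, create a state coordinate $\zeta_{yy'}$ owned by $y$. Call $\{\zeta_{yy'},\zeta_{y'y}\}$ a *link*. Different frames have different coordinates. By Lemma 5 a), each vertex owns at most $C$ of them.

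On the coordinates of one frame, define a symmetric matrix $L$ by
$$\zeta^\top L\zeta=-\sum_{\{y,y'\}}\sigma_{yy'}(\zeta_{yy'}-\zeta_{y'y})^2+\lambda\sum_y\sum_{y',y''\ne y}(\zeta_{yy'}-\zeta_{yy''})^2.$$
Both sums are unchanged by adding a constant to $\zeta$. By (11), the first term is positive on nonconstant vectors for which the second vanishes. By compactness, for a large fixed $\lambda$ we have $L\succeq0$, with kernel spanned by the all-ones vector $\mathbf 1$.

Let $\Lambda$ be the direct sum of these matrices over all frames. Write $\Lambda=\Lambda^0+Y$, where $\Lambda^0$ is its block diagonal part. The matrix $Y$ couples only the two coordinates of each link, with entry $\sigma_{yy'}$.

*Time zero.* Let $\nu$ be the size of $L$, and put $\Theta_0=\Lambda^0+\epsilon I$ and $V_0=\nu\epsilon^2I$. On each frame,
$$F(\Theta_0,V_0)=\nu\epsilon^2(L+\epsilon I)^{-2}\longrightarrow\mathbf 1\mathbf 1^\top\qquad(\epsilon\to0).$$

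*First stage.* Let $E$ have the same sparsity pattern as $Y$, with entry $\beta^{-1/3}$ on links that belong to frame edges and $\beta^{1/3}$ on all other links. On one frame, set $Z=F(\Theta_0,V_0)-E$. As $\epsilon\to0$,
$$\langle Z_{yy'},Y_{yy'}\rangle\longrightarrow\begin{cases}\beta(\beta^{-1/3}-1),&yy'\text{ a frame edge},\\ \sigma_{yy'}(1-\beta^{1/3}),&\text{otherwise}.\end{cases}$$
All these limits are positive. Fix a small $\epsilon$, and apply Lemma 6 with the same choices on every frame. We obtain $\Theta_0\prec\Theta_1\prec\dots\prec\Theta_{m_1}$ and $V_k\succ0$ such that $\sum_{k=0}^{m_1}F(\Theta_k,V_k)-E$ is block diagonal.

*Second stage.* Regroup the links as follows. The terminals of each subwire of positive level, other than the root, are joined by one link in its own frame and one in its parent's frame. Put these two links in one group. On this group,
$$\langle E_{y_-y_+},Y_{y_-y_+}\rangle=\beta^{1/3}-\beta\cdot\beta^{-1/3}>0.$$
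Every remaining link forms its own group. If its weight is positive, the corresponding inner product is again positive. Otherwise it belongs to a child of level zero, and so it joins adjacent vertices.

The groups with a positive inner product are of only three types. Apply Lemma 6 to each type, with $Z=E$, a common $m=m_2$, and a common $t_0>\|\Theta_{m_1}\|+\|Y\|$. On the other groups, use any increasing sequence of multiples of $I$ above $t_0I$, with $V=I$. Taking direct sums extends $(\Theta_k,V_k)$ to $0\le k<N$, where $N=1+m_1+m_2$.

The outcome is that
$$\Sigma:=\sum_{k=0}^{N-1}F(\Theta_k,V_k)\tag{12}$$
couples only equal or adjacent vertices. All the matrices above are direct sums of blocks from a finite list depending only on $\delta$. Consequently, $V_k$, $\Theta_k+Y$, $\Theta_{k+1}-\Theta_k$, and $\Sigma$ lie between $cI$ and $CI$.

*The system.* Put $G_k=(\Theta_k-\Lambda^0)^{-1}$ for $k<N$, $G_N=0$, and $W_k=G_kV_kG_k$. Since $\Theta_0-\Lambda^0=\epsilon I$, the block diagonal matrices $G_k-G_{k+1}$ and $W_k$ lie between $cI$ and $CI$. Take $A_k=R_k=I$, $Q_k=0$, $D_{N-1}=I$, and
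$$B_k=(G_k-G_{k+1})^{1/2},\qquad D_{k-1}=W_k^{1/2}\ \ (1\le k<N),\qquad\bar\Sigma_0=W_0,\qquad\bar\Sigma_N=\Sigma+I.$$
The reduced data of this problem are $G_k,W_k,\Sigma$. Since $G_k^{-1}+\Lambda=\Theta_k+Y$, we have $P_k=F(\Theta_k,V_k)$. Thus (12) is equation (4), and $\Lambda$ is the multiplier.

By Lemma 5 b), the problem is regular on the wire, which has growth $2+\delta$. Lemma 5 c) transfers it to a box in $\mathbb Z^3$. At each unused site, place an isolated scalar system with $A_k=B_k=D_k=R_k=\bar\Sigma_0=1$, $Q_k=0$, and $\bar\Sigma_N=N+1$. Its multiplier is zero. Finally, replace every matrix $X$ by $X\otimes I_2$, which is needed only for part iii). In both networks, $n\le Cr^{2+\delta}$.

### D. Proof of Theorem 2

*i)* With $G=G_{N-1}$, formula (5) becomes
$$K_{N-1}=-G^{-1/2}+G^{-1/2}(\Theta_{N-1}+Y)^{-1}G^{-1}.$$
The link joining the root terminals is a group of the second stage. On it, $\Theta_{N-1}+Y$ is a fixed $2\times2$ matrix with off-diagonal entry one. Its inverse has a fixed nonzero off-diagonal entry. Since $G$ is block diagonal and $cI\preceq G\preceq CI$, the block of $K_{N-1}$ between the root terminals has norm at least $c$. This block has bounded size, so one of its entries is at least $c$ in absolute value.

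*ii)* Similarly, $|(K_{N-1}D_{N-2})_{ij}|\ge c$ for an input coordinate $i$ at one root terminal and a noise coordinate $j$ at the other. Up to time $N-1$, the variable $(w_{N-2})_j$ affects only states at the second terminal. Under an $r$-local control, therefore,
$$(u_{N-1}-K_{N-1}x_{N-1})_i=-(K_{N-1}D_{N-2})_{ij}(w_{N-2})_j+\xi,$$
where $\xi$ is independent of $(w_{N-2})_j$. The mean square of this expression is at least $c$. By (6) and $\|\Lambda\|\le C$, we obtain $n\operatorname{loss}(u)\ge c$. If several copies are present, each contributes at least $c$ to the right side of (6).

*iii)* Let $U$ rotate the factor $\mathbb R^2$ by the angle $\pi z/\ell$ on all coordinates of each wire vertex at position $z$. On unused sites, let $U=I$. Then $U$ commutes with all the data except $\bar\Sigma_N$.

Put $\bar\Sigma_N'=U\bar\Sigma_NU^\top$. Positions of adjacent vertices differ by one, so $\|\bar\Sigma_N'-\bar\Sigma_N\|\le C/\ell\le C/r$. By uniqueness, $K_k'=UK_kU^\top$. This reverses the sign of the block found in part i). ∎

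## V. Matching Upper Bounds

Theorem 2 gives losses of order $r^{-2-\delta}$ and amplifies a perturbation of the target by at least $cn^{1/(2+\delta)}$. The next result shows that both exponents are optimal as $\delta\to0$.

**Theorem 3.** *For every regular problem on a subset of $\mathbb Z^d$ and every $r\ge1$, some $r$-local linear state feedback has loss at most $Cr^{-2}$. If two such problems differ only in their targets, then $\|K_k'-K_k\|\le C\sqrt n\,\|\bar\Sigma_N'-\bar\Sigma_N\|$.*

*Proof.* Lemma 3 with $\chi=I$ gives $\|\Lambda'-\Lambda\|_F\le C\|\bar\Sigma_N'-\bar\Sigma_N\|_F$. The second claim follows from (5).

For the first, let $p_i\in\mathbb Z^d$ be the site of coordinate $i$. For $\omega\in\mathbb R^d$, let $X^\omega$ have entries $e^{\mathrm i\omega\cdot(p_i-p_j)}X_{ij}$. Apply Lemma 3 to the commutator with each component of $p$. This gives $\sum_{i,j}\|p_i-p_j\|^2\Lambda_{ij}^2\le Cn$. The data satisfy the same bound, and so do the gains, by (5) and the product rule. If $Z$ denotes the tuple of gains and data, then
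$$\|Z^\omega-Z\|_F^2\le Cn\|\omega\|^2.$$

Choose a symmetric random vector $\omega$ with $\mathbb E\|\omega\|^2\le Cr^{-2}$ whose characteristic function vanishes outside $[-r,r]^d$. For example, let the density of $r\omega$ be proportional to $|\hat\varphi|^2$, where $\varphi$ is a real smooth bump supported in $[-\frac12,\frac12]^d$. The gains $\tilde K_k=\mathbb E K_k^\omega$ are then real and $r$-local.

The terminal covariance under linear feedback is a fixed polynomial $\mathcal P$ in the gains, the data, and their adjoints. Also, $\mathcal P(Z^\omega)=\bar\Sigma_N^\omega$. Expand $\mathcal P$ about $\mathbb EZ^\omega$. The linear terms have mean zero, and $\|XY\|_*\le\|X\|_F\|Y\|_F$. Hence
$$\big\|\mathbb E\bar\Sigma_N^\omega-\mathcal P(\mathbb EZ^\omega)\big\|_*\le C\,\mathbb E\|Z^\omega-\mathbb EZ^\omega\|_F^2\le Cnr^{-2}.$$

For each local data matrix $X$, symmetry of $\omega$ gives $\|\mathbb EX^\omega-X\|\le Cr^{-2}$. Replacing the averaged data by the true data therefore adds at most $Cnr^{-2}$. This bounds the covariance error of $\tilde K$. The cost is the trace of another polynomial, and $\operatorname{trace}X^\omega=\operatorname{trace}X$, so the same argument bounds the cost error. ∎

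## VI. Concluding Remarks

For regular problems over a fixed horizon, the growth exponent two is the threshold for guaranteed locality of optimal covariance steering. At or below it, a feedback radius logarithmic in the required accuracy suffices, whatever the size of the network. In $\mathbb Z^3$, a radius of order $\epsilon^{-1/2}$ gives loss $\epsilon$, and this exponent cannot be improved in general.

Our constants depend on the horizon, and the three-dimensional examples are spatially inhomogeneous and specially constructed. It remains open whether Theorem 1 has a version uniform in the horizon, and whether locality holds in $\mathbb Z^3$ for typical random data.

## Appendix A

This appendix proves Lemma 2.

*Bounds.* If $G_0^{-1}+\Lambda\succ0$, then $G_0^{-1}+\Lambda\succeq\epsilon G_0^{-1}$ for some $\epsilon\in(0,1]$. Since $G_k\preceq G_0$, we have
$$U_k:=I+G_k^{1/2}\Lambda G_k^{1/2}\succeq\epsilon I.$$
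Thus $T_k$ exists, $H_k=G_k^{1/2}U_k^{-1}G_k^{1/2}\succeq0$, and $T_kG_kT_k^\top\preceq H_k/\epsilon$. The map $G\mapsto(G^{-1}+\Lambda)^{-1}$ is increasing on $0\prec G\preceq G_0$. By continuity, $H_k\preceq H_0$ even when $G_k$ is singular.

Suppose that (4) holds. From $P_0=H_0G_0^{-1}W_0G_0^{-1}H_0\preceq\Sigma$ we obtain $H_0\preceq CI$, so we may take $\epsilon\ge c$. Then (3) gives
$$cI\preceq\Sigma\preceq C\sum_kT_kG_kT_k^\top\preceq CH_0.$$
The remaining bounds follow from $\Lambda=H_0^{-1}-G_0^{-1}$, $T_k=I-H_k\Lambda$, and the formula for $P_0$.

*Existence and uniqueness.* Consider the map $\Lambda\mapsto\sum_kP_k$ into the positive definite cone. The computation in Lemma 3 applies to any two points of its domain, where $H_0,P_0\succ0$. It shows that the map is injective and has invertible derivative $-\mathcal L$. The image is therefore open. The bounds $cI\preceq H_0\preceq CI$ are locally uniform in $\Sigma\succ0$, so the image is also closed in the cone. Hence the map is onto.

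*Optimality.* Put $\Pi_k=\Lambda T_k$, so that $\Pi_N=\Lambda$. We have
$$I+G_k\Lambda=(I+\hat B_k\hat R_k^{-1}\hat B_k^\top\Pi_{k+1})(I+G_{k+1}\Lambda).$$
This gives the Riccati equation $\Pi_k=\Pi_{k+1}(I+\hat B_k\hat R_k^{-1}\hat B_k^\top\Pi_{k+1})^{-1}$.

Let $\Xi_k=\hat R_k+\hat B_k^\top\Pi_{k+1}\hat B_k$. By the Woodbury identity,
$$\Xi_k^{-1}=\hat R_k^{-1}-\hat R_k^{-1}\hat B_k^\top\Pi_k\hat B_k\hat R_k^{-1}.$$
This formula also holds with $t\Lambda$ in place of $\Lambda$ for $0\le t\le1$. No eigenvalue of $\Xi_k$ crosses zero along this path, so $cI\preceq\Xi_k\preceq CI$.

Completing squares shows that $J(u)+\mathbb E[x_N^\top\Lambda x_N]$ equals a constant plus the right side of (6), with $K_k$ given by (5). Under this feedback,
$$T_{k+1}z_{k+1}=T_kz_k+T_{k+1}\Psi_{k+1}D_kw_k.$$
The terminal covariance is therefore $\sum_kP_k+D_{N-1}D_{N-1}^\top=\bar\Sigma_N$. The feedback is admissible, which identifies the constant and proves (6) and unique optimality. ∎

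## Appendix B

This appendix proves Lemma 4.

*Part a).* For $a\ge0$ and $l\ge1$, let $\chi_i$ be $\tau_i$ clipped to the interval $[a,a+2l]$. If $\tau_i\le\tau_j$, then
$$0\le\chi_j-\chi_i\le\rho_{ij}e^{-\max\{a,\tau_i\}},$$
and the difference vanishes when $\tau_i\ge a+2l$. Quadratic growth gives $\#\{i:\tau_i\le t\}\le Ce^{2t}$. Hence
$$\mathcal E(\chi)\le C\sum_{i:\,\tau_i<a+2l}e^{-2\max\{a,\tau_i\}}\le Cl.\tag{13}$$

Split the matrix according to $|\tau_i-\tau_j|\in(l/2,l]$ for $l=2,4,8,\dots$, using $[0,1]$ for $l=1$. On the piece with index $l$,
$$\min\{1,\alpha|\tau_i-\tau_j|\}\le\min\{2/l,\alpha\}\,|\tau_i-\tau_j|.$$
This piece is block tridiagonal with respect to the layers $\{i:ml\le\tau_i<(m+1)l\}$. By (13) and the hypothesis, each block has Frobenius norm at most $C\sqrt l\min\{2/l,\alpha\}$. The spectral norm of the piece is at most three times this bound. Summing over $l$ gives $C\sqrt\alpha$.

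*Part b).* Call the matrix $M_s$. By summing over components, the hypothesis extends to vector-valued $\chi$. Put $\lambda=1+\log s$ and $\beta=C_1\lambda/s$, where $C_1\ge1$.

Let $\xi_i$ be the vector $(e^{-\beta\rho_{il}})_l$ scaled to unit length. Before scaling, its length is at least one. Corresponding entries of $\xi_i$ and $\xi_j$ differ by a factor of at most $e^{2\beta\rho_{ij}}$, so $\|\xi_i-\xi_j\|\le C\beta\rho_{ij}$. If $\rho_{ij}\ge s$, then
$$\xi_i^\top\xi_j\le e^{-\beta s/2}\sum_le^{-\beta\rho_{il}/2}\le Cs^2e^{-C_1\lambda/2}\le\tfrac12$$
for a large fixed $C_1$. For such pairs, $\|\xi_i-\xi_j\|\ge1$.

Fix $o$, and put $m=\lceil\lambda\rceil$ and $R=2sm$. Let $\zeta$ be a $1/R$-Lipschitz cutoff with values in $[0,1]$, equal to one within distance $R$ of $o$ and zero beyond $2R$. The function $\chi_i=\zeta_i\xi_i$ has energy at most $CR^2\beta^2\le C\lambda^4$. Thus the restriction of $M_s$ to the ball of radius $R$ has Frobenius norm at most $C\lambda^2$.

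Row $o$ of $M_s^m$ involves only this restriction and has at most $CR^2$ nonzero entries. Its sum is therefore at most $CR(C\lambda^2)^m$. Since $M_s$ is symmetric and nonnegative, and $o$ is arbitrary,
$$\|M_s\|\le(CR)^{1/m}C\lambda^2\le C\lambda^2.\qquad∎$$

## Appendix C

This appendix proves Lemma 5. Put $\theta=(1+2/q)\log_bg$, which tends to $1/2$ as $g,q\to\infty$. Choose $g,q$ so that
$$\theta<1,\qquad(1+2\theta)\log_b(b+2)\le2+\delta.\tag{14}$$
The root is $\Gamma(h,0,0)$, with $h$ chosen at the end. Each subwire $\Gamma$ occupies an interval $I_\Gamma$ of positions.

*Depth.* Let $z$ be a real number in the interior of $I_\Gamma$. Consider descending sequences of subwires of positive level that start at $\Gamma$, pass from parent to child, and have $z$ in the interior of every interval. Let $m_\Gamma(z)$ be their maximal length. We claim that, for every integer $j\ge0$,
$$\operatorname{dist}(z,\partial I_\Gamma)<b^j\quad\Longrightarrow\quad m_\Gamma(z)\le(1+2/q)j+q+3.\tag{15}$$

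By symmetry, suppose that $z$ is near the left end. Its distance to the left end does not increase along the sequence. While the current level exceeds $j$, the second child has length at least $b^j$. The next wire must therefore be a first or a second child.

A step to a second child requires the first child to be shorter than $b^j$, which forces $qs<j$. Such a step increases $s$ by one, so at most $\lceil j/q\rceil$ of them occur consecutively. A step to a first child resets $s$ to zero. The next step to a first child then leads to a level at most $q\lceil j/q\rceil<j+q$. Thus the level falls below $j+q$ within $2\lceil j/q\rceil+2$ steps, which proves (15).

In particular, for a constant $C_0$ and all interior integers $z$,
$$g^{m_\Gamma(z)/\theta}\le C_0\operatorname{dist}(z,\partial I_\Gamma).\tag{16}$$
The number of vertices of $\Gamma$ at such a position is $g^{2m_\Gamma(z)}$.

*Part a).* A vertex is either a root terminal or the junction of two consecutive children in one chain. The subwires ending at it form at most two trees under the parent–child relation, with branching $g^2$. Their depth is bounded by (15), applied with $j=0$ at an adjacent half-integer position.

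*Part b).* Consider a ball of radius $R$ whose center has position $z$. If an end of the root interval is within $R$ of $z$, then (16) bounds the number of vertices at each position in $[z-R,z+R]$ by $CR^{2\theta}$.

Otherwise, take the smallest subwire containing the center whose ends are both farther than $R$ from $z$. The ball stays in one of its chains. Every child in this chain that meets the positions $[z-R,z+R]$ has an end within $R$ of $z$. Hence (16) again bounds the number of vertices of the ball at each position by $CR^{2\theta}$. In both cases, the ball has at most $CR^{1+2\theta}$ vertices.

*Part c).* For interior integers $z$ of $I_\Gamma$, define
$$\phi_\Gamma(z)=\Big(\max_{z'}\big\{g^{m_\Gamma(z')/\theta}-C_0|z-z'|\big\}\Big)^\theta,$$
where $z'$ also ranges over interior integers. This function has three properties:

1. $1\le\phi_\Gamma(z)\le C\operatorname{dist}(z,\partial I_\Gamma)^\theta$, by (16).
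2. $\phi_\Gamma\ge g\phi_{\Gamma'}$ on the interior of a child $\Gamma'$, because $m_\Gamma=m_{\Gamma'}+1$ there.
3. $|\phi_\Gamma(z+1)-\phi_\Gamma(z)|\le C\phi_\Gamma(z)^{1-1/\theta}$, because $\phi_\Gamma^{1/\theta}$ is $C_0$-Lipschitz and at least one.

Label the chains of each subwire by $\{0,\dots,g-1\}^2$. A vertex at position $z$ is a nonterminal vertex of nested subwires $\Gamma_1\supset\dots\supset\Gamma_m$, and lies in chains with labels $a_1,\dots,a_m$. Send it to
$$\Big(z,\ \sum_{i=1}^ma_i\phi_{\Gamma_i}(z)\Big)\in\mathbb R^3.$$
Parallel chains are identical, so the numbers $\phi_i=\phi_{\Gamma_i}(z)$ depend only on $z$. By properties 1 and 2, the image lies in $[0,\ell]\times[0,C\ell^\theta]^2$.

Distinct vertices have images at distance at least one. This is clear if their positions differ. Otherwise, let $i$ be the first index where their labels differ. By property 2, their distance is at least
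$$\phi_i-(g-1)\sum_{j>i}\phi_j\ge\phi_m\ge1.$$

Adjacent vertices have images at distance at most a constant $C_1\ge1$. Indeed, their two sequences are initial segments of the sequence of subwires containing their common edge, with the same labels. By properties 2 and 3, the shared subwires contribute a convergent geometric sum. A subwire appearing in only one sequence has an end at distance one, so it has $\phi\le C$. These subwires also contribute a bounded sum by property 2.

Divide the images by $C_1$ and round down. The resulting map is at most $C$-to-one, sends adjacent vertices to distance at most one, and takes values in a box with at most $C\ell^{1+2\theta}$ sites. Finally, let $h$ be the least positive integer with $b^h\ge C_1(r+1)$. The terminals are then at distance greater than $r$. Since $\ell\le(b+2)^h$, condition (14) gives $\ell^{1+2\theta}\le Cr^{2+\delta}$. ∎

## Appendix D

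This appendix proves Lemma 6. Let $\mathcal O$ be the space of symmetric matrices with zero diagonal blocks, and let $\operatorname{off}$ be the orthogonal projection onto it. Let $\mathcal C\subset\mathcal O$ be the convex hull of the matrices
$$HYP+PYH,\qquad H,P\succ0\text{ block diagonal}.\tag{17}$$
This set is a cone. We first show that $\operatorname{off}Z$ lies in its interior.

If not, there is a nonzero $X\in\mathcal O$ that is nonnegative on $\mathcal C$ and has $\langle X,Z\rangle\le0$. Let $H$ tend to $\xi\xi^\top$ on block $y$, and let $P$ tend to $\zeta\zeta^\top$ on block $y'$. Then
$$(\xi^\top Y_{yy'}\zeta)(\xi^\top X_{yy'}\zeta)\ge0\qquad\text{for all }\xi,\zeta.$$

If the product of two linear forms is nonnegative and the first is nonzero, the second is a nonnegative multiple of the first. Hence the ratio $\xi^\top X_{yy'}\zeta/\xi^\top Y_{yy'}\zeta$, where defined, depends only on $\zeta$, and likewise only on $\xi$. Any two vectors outside $\ker Y_{yy'}$ admit a common $\xi$ for which both ratios are defined, so the ratio is constant.

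The hypothesis gives $Y_{yy'}\ne0$, so the ratio is defined on a dense set. Thus $X_{yy'}=\lambda_{yy'}Y_{yy'}$ with $\lambda_{yy'}\ge0$. Since $X\ne0$, this yields $\langle X,Z\rangle>0$, a contradiction.

It follows that $\operatorname{off}Z$ is interior to the convex hull of finitely many matrices (17), given by pairs $(H_i,P_i)$, $1\le i\le m$. This remains true if more matrices are added or if all are perturbed slightly. Put $\Theta_i=t_iH_i^{-1}$ and $V_i=t_i^3H_i^{-1}P_iH_i^{-1}$. As $t_i\to\infty$,
$$F(\Theta_i,V_i)=t_iP_i-(H_iYP_i+P_iYH_i)+O(t_i^{-1}).$$

Choose $t_1,\dots,t_m$ successively, large enough that $t_0I\prec\Theta_1\prec\dots\prec\Theta_m$ and that $\operatorname{off}Z$ is interior to the convex hull of the matrices $-\operatorname{off}F(\Theta_i,V_i)$. An interior point of the convex hull of a finite set is a convex combination with all weights positive. Absorbing these weights into the $V_i$ completes the proof. ∎
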